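\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\BSR}{\mathrm{BSR}}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The Sum of Squares Rank of Biquadratic Forms\\ with A Fixed Number of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\BSR(m,n)$ be the largest sos rank of an $m\times n$ biquadratic form that is a sum of squares. Cui, Qi and Xu bounded it below by the Zarankiewicz number, which is $m+O(1)$ for fixed $n$. We prove that for every fixed $n\ge100$,
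\[
\lim_{m\to\infty}\frac{\BSR(m,n)}{m}=\sqrt{\frac{n(n+1)}2-2}.
\]
The lower bound comes from forms with a unique positive semidefinite Gram matrix. The upper bound holds for every $n\ge4$, and is smaller than the classical bound from semidefinite programming. The limit was previously known only for $n\le4$.

\medskip
\textbf{Keywords.} Biquadratic forms, sos rank, Pythagoras number, Gram matrices, flat bilinear maps, the Zarankiewicz number.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 15A69, 90C22.
\end{abstract}

\section{Introduction}

Let $m\ge n\ge2$ and write $[n]=\{1,\dots,n\}$. A real polynomial $P(\mathbf x,\mathbf y)$ that is a quadratic form in $\mathbf x\in\R^m$ and also in $\mathbf y\in\R^n$ is called an $m\times n$ biquadratic form. It is a sum of squares (SOS) if
\[
P=f_1^2+\dots+f_r^2
\]
for some real bilinear forms $f_i$. Its sos rank is the least possible $r$.

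\begin{Def}
$\BSR(m,n)$ is the largest sos rank of an SOS biquadratic form of size $m\times n$.
\end{Def}

Cui, Qi and Xu \cite{CQX26} proved that $\BSR(m,n)\ge z(m,n)$, where $z(m,n)$ is the Zarankiewicz number. The growth of $\BSR(m,n)$ in $m$ is now known in three cases.
\begin{itemize}
\item $\BSR(m,2)=m+1$. See \cite{BPSV19}.
\item $\BSR(m,3)=2m$. See \cite{BDZ26}.
\item $\BSR(m,4)=8m/3+O(\log\log m)$. See \cite{XQ26a}.
\end{itemize}

Put
\[
\sigma_n=\sqrt{\frac{n(n+1)}2-2}.
\]
In this paper we prove that $\BSR(m,n)=\sigma_nm+o(m)$ for every fixed $n\ge100$, and that $\BSR(m,n)\le\sigma_n(m+1)+1$ whenever $m\ge n\ge4$. For $5\le n<100$ we obtain only the upper bound.

Sections 2 and 3 contain preliminaries and the earlier bounds. Sections 4 and 5 give the lower bound, and Section 6 gives the upper bound. The main theorem is in Section 7.

\section{Gram Matrices and Flat Tuples}

Let $X$ and $Y$ be the spaces of real linear forms in $\mathbf x$ and in $\mathbf y$. For spaces $U,V$ of polynomials, $UV$ is the span of all products. Thus $XY$ is the space of bilinear forms, and $(XY)^2$ is the space of biquadratic forms, of dimension $\binom{m+1}2\binom{n+1}2$.

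A Gram matrix of $P$ is a symmetric matrix $M$ with $P=(\mathbf y\otimes\mathbf x)^\top M(\mathbf y\otimes\mathbf x)$. The sos rank of $P$ is the least rank of a positive semidefinite (PSD) Gram matrix. The next lemma is classical \cite{CLR95,Pa98}.

\begin{Lem}\label{lem:pataki}
Let $K\subseteq XY$ be a subspace, and let $P=u_1^2+\dots+u_r^2$ be a shortest representation with all $u_i\in K$. Then the products $u_iu_j$, $i\le j$, are linearly independent.
\end{Lem}

\begin{proof}
If $\sum s_{ij}u_iu_j=0$ with $S=(s_{ij})\ne0$ symmetric, choose $t$ so that $I+tS$ is PSD and singular. Factoring $I+tS$ gives a shorter representation.
\end{proof}

A \emph{tuple} of size $l\times m$ is a list $A=(A_1,\dots,A_n)$ of complex $l\times m$ matrices. We identify it with the matrix $[A_1\ \cdots\ A_n]$. Its \emph{width} is $m$, its \emph{ratio} is $l/m$, and $1,\dots,n$ are its \emph{indices}. The left multiple $RA$, the direct sum $A\oplus B$, and the tuple $(A;B)$ with $A$ stacked over $B$ are formed index by index. A matrix $g\in GL_n$ acts by $(gA)_i=\sum_jg_{ij}A_j$.

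\begin{Def}
A tuple $A$ is \emph{flat} if $A_i^*A_j=A_j^*A_i$ for all $i,j$. A pair $(A,B)$ is \emph{transversal} if the system
\begin{equation}\label{eq:sys}
\omega_{ji}=-\omega_{ij},\qquad \sum_iA_i\omega_{ij}=0\quad(j\in[n]),\qquad \sum_j\omega_{ij}B_j^\top=0\quad(i\in[n])
\end{equation}
in matrices $\omega_{ij}$ has only the zero solution. A tuple $A$ is \emph{free} if the first two groups of equations, in vectors $\omega_{ij}\in\C^m$, have only the zero solution.
\end{Def}

Real flat tuples are the flat bilinear maps of Cartan and Moore \cite{Mo77}. Transversality and freeness are Zariski open conditions, and they pass from $RA$ to $A$. Transversality is symmetric and is preserved by conjugating both tuples. The pair $(A\oplus A',B)$ is transversal if and only if $(A,B)$ and $(A',B)$ are.

The following lemma is the usual uniqueness criterion of semidefinite programming \cite{AHO97}, written for our setting.

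\begin{Lem}\label{lem:unique}
Let $H$ be a real flat tuple of size $k\times m$ such that $(H,H)$ is transversal. Then some $m\times n$ biquadratic form has a unique PSD Gram matrix, and its sos rank is at least $mn-k$.
\end{Lem}

\begin{proof}
Let $M_0$ be the orthogonal projector onto $\ker H$, and let $M=M_0+\omega$ be a PSD Gram matrix of the same form. The $m\times m$ blocks $\omega_{ij}$ of $\omega$ are skew-symmetric, so $\omega_{ji}=-\omega_{ij}$. Since $H_j^\top H_i$ is symmetric, $\tr(HMH^\top)=0$. Hence $HM=0$, so $H\omega=0$ and $\omega H^\top=0$. Transversality gives $\omega=0$.
\end{proof}

\begin{Lem}\label{lem:sum}
Let $H^1,\dots,H^s$ be flat tuples of width $m$ such that $(H^a,\overline{H^b})$ is transversal for $a\ne b$. Let $E$ be the tuple with $nm$ rows given by $E_i=e_i\otimes[I_m\ \cdots\ I_m]$. Then $H=(H^1\oplus\dots\oplus H^s;E)$ is flat, and $(H,\overline H)$ is transversal.
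\end{Lem}

\begin{proof}
The tuple $E$ is flat, hence so is $H$. Split each $\omega_{ij}$ in a solution of \eqref{eq:sys} into $s^2$ blocks. The off-diagonal blocks vanish by assumption. The rows of $E$ say that each block column sums to zero, so the diagonal blocks vanish too.
\end{proof}

\section{Existing Bounds for $\BSR(m,n)$}

Fix $n$. By the \emph{slope} of a bound we mean its ratio to $m$ as $m\to\infty$.

Counting pairs of columns gives $z(m,n)\le m+\binom n2$, so the bound of \cite{CQX26} has slope $1$. The conjecture $\BSR=z$ made there was disproved in \cite{XCQ26}. The second order Zarankiewicz numbers \cite{LQ26,QC26} also allow squares of binomials with disjoint supports. They are at most $(mn+z(m,n))/2$, so their slope is at most $(n+1)/2$.

Blekherman, Dunbar and Zhou \cite[Theorem 1.3 and its proof]{BDZ26} give
\begin{equation}\label{eq:old}
n-\sqrt{\tbinom n2}\ \le\ \liminf_{m\to\infty}\frac{\BSR(m,n)}m\ \le\ \limsup_{m\to\infty}\frac{\BSR(m,n)}m\ \le\ \sqrt{\tbinom{n+1}2}.
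\end{equation}
The upper bound here is the one that follows from Lemma \ref{lem:pataki}.

Another method forces a unique Gram matrix by prescribing $k$ real zeros, and gives $\BSR(m,n)\ge mn-k$ \cite{Sc17,BSSV22}. It is sharp for $\BSR(5,5)=17$ \cite{XQ26b}. It requires $\binom m2\binom n2\le(m-1)(n-1)k-\binom k2$ \cite[Proposition 3.2]{BDZ26}, so its slope is at most $1+\sqrt{\binom{n-1}2}$. This is less than $\sigma_n$ for $n\ge4$. We therefore replace real zeros by more general flat tuples.

\section{Admissible Patterns}

\subsection{Definition and Basic Properties}

Flatness is a system of real quadratic equations. The purpose of this section is to replace it by linear conditions.

\begin{Def}
The \emph{flat rank} $\fr(A)$ is the least $k$ such that $A$ lies in the complex Zariski closure of the set of tuples $RH$, where $H$ is flat with $k$ rows. A \emph{pattern} is the space $\cL$ of all tuples of a given size $l\times m$ with zeros in prescribed positions. It is \emph{admissible} if for every $\varepsilon>0$ there is $t$ such that $\fr(A^{\oplus t})\le(1+\varepsilon)tl$ for all $A\in\cL$. It \emph{has a transversal pair} if $(gA,g'B)$ is transversal for some $A,B\in\cL$ and $g,g'\in GL_n$.
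\end{Def}

The condition $\fr\le k$ is Zariski closed. Also $\fr(RA)\le\fr(A)$, and $\fr(gA)=\fr(A)$ for real $g$. A pattern can be regarded on a larger set of indices by appending zero matrices, and this preserves admissibility. In Sections 4 and 5, all widths are divisible by a suitable integer depending on the rational parameters involved.

\begin{Prop}\label{prop:ext}
Let $\cL$ be an admissible pattern of size $l\times m$ on $n$ indices that has a transversal pair.
\begin{itemize}
\item[(i)] $\liminf_{m'\to\infty}\BSR(m',n)/m'\ge n-l/m$.
\item[(ii)] For every $l'$, the pattern of all $(A;A')$, with $A\in\cL$ and $A'$ an arbitrary tuple with $l'$ rows, is admissible.
\end{itemize}
\end{Prop}

\begin{proof}
Fix $\varepsilon$ and a corresponding $t$. Put $k=\lfloor(1+\varepsilon)tl\rfloor$ and $\mathcal F=\{(gA)^{\oplus t}:g\in GL_n(\C),\ A\in\cL\}$. Let $s\ge2$, and let $f$ be a polynomial in $s$ tuples that does not vanish on all of $\mathcal F^s$. The variety $GL_n(\C)\times\cL$ is irreducible and its real points are dense. So there are real, pairwise transversal $G^1,\dots,G^s\in\mathcal F$ of flat rank at most $k$ with $f(G^1,\dots,G^s)\ne0$. They satisfy
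\begin{equation}\label{eq:open}
f(G^1,\dots,G^s)\ne0,\qquad (G^a,G^b)\text{ and }(G^a,\overline{G^b})\text{ are transversal for }a\ne b.
\end{equation}
These conditions are Zariski open in each $G^a$ when the others are fixed. Hence we may replace the $G^a$, one at a time, by tuples $R^aH^a$ with $H^a$ flat of size $k\times tm$, keeping \eqref{eq:open}. The $H^a$ inherit the transversality.

(i) Take $f=1$. Regarding the matrices of $H^a$ as real linear maps gives a real flat tuple of size $2k\times2tm$, which is equivalent over $\C$ to $H^a\oplus\overline{H^a}$. These $s$ real tuples are pairwise transversal. Lemmas \ref{lem:sum} and \ref{lem:unique} give
\[
\BSR(2stm,n)\ge2stmn-2sk-2tmn.
\]
Since $\BSR(\cdot,n)$ is nondecreasing, we conclude by letting $s\to\infty$ and then $\varepsilon\to0$.

(ii) Put $A''=(A')^{\oplus st}$ and $k'=sk+ntm+stl'$. It suffices to prove $\fr(A^{\oplus st};A'')\le k'$, since $k'\le(1+2\varepsilon)st(l+l')$ for large $s$. If this fails, some polynomial $\varphi$ vanishes on all tuples of flat rank at most $k'$ but not on $(A^{\oplus st};A'')$. Use $f=\varphi(G^1\oplus\dots\oplus G^s;A'')$ above, and form $H$ from the $H^a$ as in Lemma \ref{lem:sum}.

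Consider the map $H\mapsto(H_i^*H_j-H_j^*H_i)_{i<j}$ into lists of skew-Hermitian matrices. A real linear functional composed with this map has the form $\tr(H\omega H^*)$, where $\omega=(\omega_{ij})$ is Hermitian and $\omega_{ji}=-\omega_{ij}$. If its derivative at $H$ vanishes, then $H\omega=0$ and $\omega H^*=0$, so $\omega=0$ by transversality. The map is therefore a submersion at $H$. Thus for small real $\eta$ there are $H_\eta\to H$ such that $(H_\eta;\eta A'')$ is flat. It follows that $\fr(H;A'')\le k'$. But $(\bigoplus R^aH^a;A'')$ is a left multiple of $(H;A'')$, and $\varphi$ does not vanish on it. This is a contradiction.
\end{proof}

\subsection{A Family of Admissible Patterns}

Put
\[
\kappa_p=\frac{p-1}2+\frac1p,
\]
and let $\cL_p$ be the pattern of all tuples of ratio $\kappa_p$ on $p$ indices. Part (i) below is an analogue of the theorem of Hochster and Laksov on linear syzygies \cite{HL87}.

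\begin{Lem}\label{lem:block}
Let $p\ge1$.
\begin{itemize}
\item[(i)] A generic member of $\cL_p$ is free.
\item[(ii)] For each integer $0\le e\le\kappa_p$, the pattern $\cL_p$, regarded on $p+e$ indices, has a transversal pair.
\item[(iii)] $\cL_p$ is admissible.
\end{itemize}
\end{Lem}

\begin{proof}
For $p=1$ every tuple is free and flat, so (i) and (iii) hold. For $p\ge2$ put $\gamma=\kappa_p-\kappa_{p-1}=\frac12-\frac1{p(p-1)}$. Let $\cL'_p\subseteq\cL_p$ consist of the tuples $(A;A')$ with $A\in\cL_{p-1}$, $A_p=0$, and $A'$ arbitrary with $\gamma m$ rows. We prove (i) and (iii) by induction.

(i) We show that a generic member of $\cL_p'$ is free. Since $A$ is free on $[p-1]$, a solution has $\omega_{ij}=0$ for $i,j<p$. The equations for $j<p$ now give $\omega_{jp}\in\ker A'_p$. This leaves a space of dimension $(p-1)(1-\gamma)m=\kappa_pm$. The equation for $j=p$ imposes $\kappa_pm$ generic linear conditions on it.

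(ii) Write $[p+e]=I\cup J$ with $|I|=|J|=p$. Take $A$ and $B$ generic, supported on $I$ and on $J$. By (i), a solution of \eqref{eq:sys} vanishes on $I\times I$ and on $J\times J$. For $j\in J\setminus I$ we are left with $\sum_{i\in I\setminus J}A_i\omega_{ij}=0$. The matrix $[A_i]_{i\in I\setminus J}$ is injective because $e\le\kappa_p$, so $\omega=0$.

(iii) We first show that if some tuple $H$ is flat and free, then flat tuples are Zariski dense among all tuples of its size. Consider the variety of pairs $(A,B)$ with $B_i^\top A_j=B_j^\top A_i$ for $i<j$. Freeness says that at $(H,\overline H)$ the derivative of these equations in $B$ is surjective. Near that point, the variety is thus a complex manifold on which $(A,B)\mapsto A$ is a submersion. The map $(A,B)\mapsto(\overline B,\overline A)$ is an antiholomorphic involution of it, whose fixed points are the pairs $(A,\overline A)$ with $A$ flat. A holomorphic function that vanishes on the fixed set vanishes near $(H,\overline H)$. This proves the density.

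By induction, (ii) and Proposition \ref{prop:ext}(ii), the pattern $\cL_p'$ is admissible. It contains a free tuple. So for every $\varepsilon>0$ there is a flat and free $H$ of some size $k\times m'$ with $k\le(1+\varepsilon)\kappa_pm'$. Adding zero rows, we may assume $k\ge\kappa_pm'$. Density applied to $H^{\oplus m}$ gives $\fr(A^{\oplus m'})\le km$ for every $A\in\cL_p$ of width $m$.
\end{proof}

For rational $\kappa\ge\kappa_p$, let $\cL(p,e,\kappa)$ be the pattern of tuples of ratio $\kappa$ on $p+e$ indices whose first $\kappa_pm$ rows are supported on $[p]$.

\begin{Prop}\label{prop:pattern}
If $p=2h+1\ge3$, $\kappa\ge\kappa_p$ and $0\le e\le\kappa-2$, then $\cL(p,e,\kappa)$ is admissible.
\end{Prop}

\begin{proof}
We have $h<\kappa_p<h+1$. For $e\le h$, apply Lemma \ref{lem:block} and Proposition \ref{prop:ext}(ii).

Let $e>h$. Then $\kappa-1-\kappa_p\ge e-h$, and $\cL(p,e-1,\kappa-1)$ is admissible by induction on $e$. We claim that it has a transversal pair on $p+e$ indices. Take the pair $(A,B)$ of Lemma \ref{lem:block}(ii) on $p+h$ indices. Append to $A$ the rows of an identity matrix on the other $e-h$ indices, and pad both tuples with zero rows. The new rows force $\omega_{ij}=0$ when $i$ is one of these other indices. Each tuple involves at most $p+e-1$ indices, so the claim follows.

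By Proposition \ref{prop:ext}(ii), adding $m$ arbitrary rows gives an admissible pattern on $p+e$ indices. Row operations bring a generic member of $\cL(p,e,\kappa)$ into this pattern. Since $\fr\le k$ is a closed condition, we are done.
\end{proof}

\section{A Transversal Pair and The Lower Bound}

\subsection{Two Lemmas}

Let $[n]$ be partitioned into $I$ and $J$, and let $c=(c_{ij})_{i\in I,j\in J}$ be complex numbers. The \emph{twisted system} is \eqref{eq:sys} with the first relation replaced by $\omega_{ji}=-c_{ij}\omega_{ij}$ for $i\in I$, $j\in J$. The next lemma adapts the cocycle twist of a polynomial ring \cite{AST91}.

\begin{Lem}\label{lem:twist}
Let $\mathcal A$ and $\mathcal B$ be patterns. Suppose that the twisted system has only the zero solution for some $c$ and some pair in $\mathcal A\times\mathcal B$. Then there are $A\in\mathcal A$, $B\in\mathcal B$ and square matrices $S_i$ such that the tuples $(A_i\otimes S_i)$ and $(B_i\otimes S_i^\top)$ form a transversal pair.
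\end{Lem}

\begin{proof}
The hypothesis is Zariski open in $(c,A,B)$. So we may assume that $c_{ij}^d=1$ for some $d$ and all $i,j$. We may also choose $A,B$ so that the hypothesis holds for $((\lambda_iA_i),B)$ whenever all $\lambda_i^d=1$.

On the space with basis $e_a$, $a\in(\mathbb Z/d)^I$, let $S_i$ for $i\in I$ increase $a_i$ by one. For $j\in J$ let $S_je_a=\prod_ic_{ij}^{-a_i}e_a$. Then $S_iS_j=c_{ij}S_jS_i$ for $i\in I$, $j\in J$, and all other pairs commute. We also write $S_i$ for $1\otimes S_i$.

Let $\tilde\omega$ solve \eqref{eq:sys} for the new pair, and put $\omega_{ij}=\tilde\omega_{ij}S_jS_i$ for all $i,j$. Then $\omega$ satisfies the twisted relations and
\[
\sum_i(A_i\otimes1)\,S_i\omega_{ij}S_i^{-1}=0,\qquad\sum_j\omega_{ij}(B_j^\top\otimes1)=0 .
\]
The conjugations by the $S_i$ commute and have order dividing $d$. In a common eigenbasis, these equations split into twisted systems for pairs $((\lambda_iA_i),B)$. Hence $\omega=0$.
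\end{proof}

The second lemma belongs to the theory of general representations of star quivers (compare \cite{Sc92}). We give a direct proof.

\begin{Lem}\label{lem:corner}
Let $E_l,F_l\subset\C^N$ be independent generic subspaces of dimensions $e_l,f_l\le N/2$, with $\sum_le_lf_l\ge N^2$. Then no nonzero bilinear form vanishes on every $E_l\times F_l$.
\end{Lem}

\begin{proof}
Fix an $N\times N$ matrix $Z$ of rank $r\ge1$. The pairs $(E,F)\in\C^{N\times e}\times\C^{N\times f}$ with $\operatorname{rank}ZF=b$ and $E^\top ZF=0$ have codimension
\[
(f-b)(r-b)+eb=ef-(f-b)(e-r+b).
\]
Let $e,f\le N/2$. Then $f-b\le f(1-2b/N)$ and $e-r+b\le e(1-2(r-b)/N)$. So $(f-b)(e-r+b)\le ef(1-r/N)^2$: this is trivial if $e-r+b\le0$, and otherwise it follows from the AM--GM inequality. The codimension is thus at least $ef\,r(2N-r)/N^2$. The sum over $l$ is at least $r(2N-r)$. This exceeds the dimension of the set of matrices of rank $r$ up to scalars.
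\end{proof}

\subsection{The Construction}

\begin{Thm}\label{thm:lower}
For every $n\ge100$, $\liminf_{m\to\infty}\BSR(m,n)/m\ge\sigma_n$.
\end{Thm}

The proof occupies the rest of this section. Put
\[
\kappa_*=n-\sigma_n,\quad k=\lfloor\kappa_*\rfloor,\quad\nu=\lfloor n/2\rfloor,\quad u=\nu-\kappa_*,\quad L=\nu-k,\quad p=2L+3 .
\]
Then $L-1<u\le L$. For $n\ge100$ we have $0.707n+0.3\le\sigma_n\le0.7072n+0.36$. Hence $u\ge0.207n-0.2$, $\kappa_*\le0.293n-0.3$ and $2k>0.5856n-2.72>\nu+5$. Therefore
\begin{equation}\label{eq:num}
u\ge20,\qquad\kappa_*\le1.42\,u,\qquad p+3\le\nu .
\end{equation}
Let $g$ be the even integer for which $w=u-g$ lies in $(2,4]$. Let $\kappa=\kappa_*+\theta$ be rational, where
\[
0<\theta<\min\{1/p,\ w-2,\ k+1-\kappa_*\},
\]
and put $D=\kappa-\kappa_p$.

Partition $[n]$ into sets $I$ and $J$ of sizes $n-\nu$ and $\nu$ as follows. Name the first indices, in increasing order,
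\[
(i_0),\ j_1,\,i_1,\ i_2,\,j_2,\ j_3,\,i_3,\ i_4,\,j_4,\ \dots
\]
up to the subscript $L$. Here $i_0$ is present only if $n$ is odd, and $j_a<i_a$ exactly when $a$ is odd. The $i_a$ form a set $I'\subset I$ and the $j_a$ form a set $J'\subset J$. Give $k$ of the remaining $2k$ indices to $I$ and the other $k$ to $J$. Let $I_0$ and $J_0$ consist of the last $p$ elements of $I$ and of $J$.

We consider tuples $A=(A^0;A^1)$ and $B=(B^0;B^1)$ of large width $m$. The parts $A^0$ and $B^0$ have $\kappa_pm$ rows, supported on $I_0$ and on $J_0$. The parts $A^1$ and $B^1$ have $Dm$ rows, supported on $I\cup J'$ and on $J\cup I'$. Statements about $(I,A)$ have \emph{mirror} statements about $(J,B)$. Their proofs are the same except where we indicate otherwise.

The number
\[
\gamma=D-(|I|-p)=L+2-1/p-(|I|-\kappa)
\]
satisfies, by \eqref{eq:num} and the choice of $\theta$,
\begin{equation}\label{eq:gamma}
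0<\gamma<3,\qquad\gamma+D\le\kappa_*-u+1\le0.42\,u+1 .
\end{equation}
In particular $D>0$. Up to a permutation of the indices, $A$ and $B$ both range over $\cL(p,n-k-p,\kappa)$. Since $0\le n-k-p\le k-2$, this pattern is admissible by Proposition \ref{prop:pattern}. We shall prove:
\begin{equation}\label{eq:goal}
\text{for some $A$, $B$ and $c$, the twisted system has only the zero solution.}
\end{equation}
The tensor products in Lemma \ref{lem:twist} lie in the same pattern, with a larger width. Proposition \ref{prop:ext}(i) then gives $\liminf\BSR(m,n)/m\ge\sigma_n-\theta$, and Theorem \ref{thm:lower} follows as $\theta\to0$.

Choose $A_I=(A_i)_{i\in I}$ and $B_J=(B_j)_{j\in J}$ generic of the stated shape. Since $D\ge|I\setminus I_0|$, row operations bring a generic matrix into this shape. Therefore
\[
U=\ker A_I\subset(\C^m)^I,\qquad V=\ker B_J\subset(\C^m)^J
\]
are generic subspaces of dimensions $(|I|-\kappa)m$ and $(|J|-\kappa)m$. Also $A_I$ is free. Indeed this holds when $A^0$ is free on $I_0$ and $A^1$ contains the rows of an identity matrix on $I\setminus I_0$.

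\subsection{Three Degenerations}

If a limit of linear systems has only the zero solution, then so do the systems close to it. We use this three times.

\medskip
\noindent\textbf{Step 1.} Write $z_{ij}=\omega_{ij}$ for $i\in I$, $j\in J$. Replace $c$ by $\varepsilon c$, and put $\omega=\varepsilon\hat\omega$ on $I\times I$ and $J\times J$. Divide by $\varepsilon$ the equations that are divisible by it, and let $\varepsilon\to0$. The limit system consists of $z\in U\otimes V$, the equations
\[
\sum_{i'\in I}A_{i'}\hat\omega_{i'i}=\sum_{j\in J'}c_{ij}A_jz_{ij}\qquad(i\in I),
\]
and their mirror. If $z=0$, then $\hat\omega=0$ by freeness.

Let $\cI\subseteq(\C^{Dm})^I$ be the space of all $(y_i)$ such that $(0;y_i)=\sum_{i'\in I}A_{i'}\hat\omega_{i'i}$ for all $i\in I$, for some skew family of vectors $\hat\omega_{i'i}\in\C^m$. It is enough to arrange that $z=0$ is the only element of $U\otimes V$ satisfying
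\begin{equation}\label{eq:s1}
\Big(\sum_{j\in J'}c_{ij}A^1_jz_{ij}\Big)_{i\in I}\in\cI\otimes\C^m
\end{equation}
and its mirror.

\medskip
\noindent\textbf{Step 2.} Let $\cI_i=\{y_i:y\in\cI,\ y_{i'}=0\text{ for }i'<i\}$, and let $d_im$ be its codimension in $\C^{Dm}$. For generic $A_I$, the numbers $d_i\in[0,D]$ do not depend on $A_I$. Multiply $c_{ij}$ by $t^{i+j+\min(i,j)}$, multiply $A_j^1$ by $t^{-2j}$ for $j\in J'$, and multiply $B^1_i$ by $t^{-2i}$ for $i\in I'$. The $i$th component in \eqref{eq:s1} becomes $t^i\sum_jt^{\min(i,j)-j}c_{ij}A_j^1z_{ij}$. As $t\to\infty$, the space $\operatorname{diag}(t^{-i})\,\cI$ tends to $\bigoplus\cI_i$. So \eqref{eq:s1} tends to
\begin{equation}\label{eq:s2}
\sum_{j\in J',\ j<i}c_{ij}A^1_jz_{ij}\in\cI_i\otimes\C^m\qquad(i\in I).
\end{equation}
The mirror of \eqref{eq:s2} involves only the $c_{ij}$ with $i<j$. The parameters of the two sets of equations can now be chosen independently.

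\begin{Lem}\label{lem:profile}
We have $d_i=0$ for the first three elements of $I$, and $d_i\le\gamma$ for $i\in I'\setminus\{i_L\}$. Moreover $\sum_{i\in I}d_i\ge u^2/2$. The mirror statements hold, and $\sum_{j\in J}d_j\ge u^2/2+u$ if $n$ is odd.
\end{Lem}

\begin{proof}
Let $l\in I\setminus I_0$, and let $v\in(\C^m)^I$ satisfy $A_I^0v=0$. Taking $\hat\omega_{li}=-\hat\omega_{il}=v_i$ for $i\ne l$, and all other entries zero, shows that
\begin{equation}\label{eq:elt}
\big(A^1_lv_i-\delta_{il}A^1_Iv\big)_{i\in I}\in\cI .
\end{equation}
The sum $N$ of the ranges of the $A^1_l$, $l\in I\setminus I_0$, has codimension $\gamma m$. The initial segment $I''=I'\setminus\{i_L\}$ of $I$ has $|I|-k-1<|I|-\kappa$ elements, so $U$ projects onto $(\C^m)^{I''}$. By \eqref{eq:elt} with $v\in U$, the projection of $\cI$ to $I''$ contains $N^{I''}$. Hence $d_i\le\gamma$ on $I''$. The first three elements $l$ of $I$ lie in $I''\setminus I_0$, and $A^1_Iv$ in \eqref{eq:elt} is arbitrary. So the projection contains every vector supported at such an $l$, and $d_l=0$.

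A family $\hat\omega$ in the definition of $\cI$ vanishes on $I_0\times I_0$, because $A^0$ is free. For each $l\in I\setminus I_0$, the vector $(\hat\omega_{il})_{i\in I_0}$ lies in the kernel of $A^0$. Therefore
\[
\sum_{i\in I}d_i\ \ge\ |I|D-(|I|-p)(p-\kappa_p)-\binom{|I|-p}2\ =\ |I|\kappa-\binom{|I|}2-1 .
\]
Finally $\kappa>\kappa_*$, and the identity $(n-\kappa_*)^2=\binom{n+1}2-2$ gives $|I|\kappa_*-\binom{|I|}2-1=u^2/2$ for both parities of $n$. For odd $n$, the same expression with $J$ in place of $I$ is larger by $u$.
\end{proof}

\noindent\textbf{Step 3.} Suppose that we are given numbers
\begin{equation}\label{eq:tau}
\tau_{ij}\in[0,1]\quad(i\in I,\ j\in J',\ j<i),\qquad\sum_j\tau_{ij}\le d_i .
\end{equation}
Fix generic matrices $\Phi_j\in GL_m$. Call the first $\lfloor\tau_{ij}m\rfloor$ rows of $\Phi_jz_{ij}$ \emph{selected}. Put
\[
A^1_j=\tilde A_j\operatorname{diag}(t^{-2},t^{-4},\dots,t^{-2m})\,\Phi_j,\qquad c_{ij}=t^{2\lfloor\tau_{ij}m\rfloor+1},
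\]
with $\tilde A_j$ generic. In the $i$th condition of \eqref{eq:s2}, the selected rows carry positive powers of $t$ and the other rows carry negative powers. At most $d_im$ rows are selected, so the corresponding columns of the $\tilde A_j$ are independent modulo $\cI_i$. Solve for the selected rows and let $t\to\infty$. The limit equations say that \emph{all selected rows vanish}. We treat the mirror in the same way, with numbers $\tau_{ji}$.

\subsection{Solving The Limit System}

Call $i_a$ and $j_a$ \emph{early} if $a\le g$, and \emph{late} if $g<a\le L$. Give each of them a \emph{demand}. For early indices $j\in J'$ and $i\in I'$ it is
\[
b_j=|I|-\kappa_*-\#\{i'\in I:i'<j\},\qquad b_i=|J|-\kappa_*-\#\{j'\in J:j'<i\}.
\]
Thus the early demands are $u,u-2,u-2,u-4,\dots$ for $j_1,j_2,\dots$, they are $u-1,u-1,u-3,u-3,\dots$ for $i_1,i_2,\dots$, and $b_{i_0}=u$. Each of the two sequences sums to $(u^2-w^2)/2$. Every late index has demand $w^2/(2(L-g))$. By Lemma \ref{lem:profile},
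\begin{equation}\label{eq:supply}
\sum_{j\in J'}b_j\le\sum_{i\in I}d_i,\qquad\sum_{i\in I'}b_i\le\sum_{j\in J}d_j .
\end{equation}

\begin{Lem}\label{lem:assign}
There are $\tau_{ij}$ as in \eqref{eq:tau} with $\sum_i\tau_{ij}=b_j$ for all $j\in J'$, such that $\sum_{j\text{ late}}\tau_{ij}$ is zero for $i\in I'$ and at most $1$ for $i\in I\setminus I'$. The mirror statement also holds.
\end{Lem}

\begin{proof}
For each $i\in I'$ other than the first three elements and $i_L$, put $\tau_{ij}=d_i/3<1$ for $j=j_1,j_2,j_3$. These three indices precede $i$. There are fewer than $u-2$ such $i$, and fewer than $u-3$ in the mirror, so no demand is exceeded. Next spread $d_{i_L}$ evenly over $j_4,\dots,j_g$. Each share is at most $1$, since $D\le u-7\le g-3$, and these demands exceed $2$.

Let $b_j'\ge0$ be the remaining demands, and put $S=\sum_{i\in I\setminus I'}d_i$. Then $\sum b_j'\le S$ by \eqref{eq:supply}. By \eqref{eq:num} and \eqref{eq:gamma},
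\[
(\gamma+D)(u+1)\le(0.42u+1)(u+1)\le u^2/2 .
\]
Hence $S\ge u^2/2-\gamma u-D\ge Du$. For $i\in I\setminus I'$ put $\tau_{ij}=d_ib'_j/S$. Then $\tau_{ij}\le b_j/u\le1$, and the sum over the late $j$ is at most $w^2/(2u)<1$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
Use these numbers in Step 3. Let $z\in U\otimes V$ be such that all selected rows vanish, also in the mirror. We must show that $z=0$. For each $j\in J'$, at least $b_jm-n$ rows are selected.

We first show, by induction in increasing order, that the block row or block column of $z$ at each early index vanishes. Let $j\in J'$ be early. Each column of $(z_{ij})_{i\in I}$ lies in $U$. It vanishes on the blocks $i<j$ by induction. The selected rows impose at least $(b_j-\theta)m$ further independent conditions on the other blocks. Together these are at least $(|I|-\kappa)m=\dim U$ conditions. Since $U$ is generic, the column is zero. The mirror argument treats early $i\in I'$.

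So $z\in U'\otimes V'$, where $U'\subset U$ and $V'\subset V$ consist of the vectors that vanish on the early blocks. These are generic subspaces of the remaining coordinate spaces, both of dimension $(w-\theta)m$. Regard $z$ as a bilinear form on $U'^*\times V'^*$, and put $e=(w-\theta)^2/(2(L-g))$.

For each late $j\in J'$, choose $em$ of the selected rows. The linear forms that define them span a space $E_j\subset U'^*$. Let $F_j\subset V'^*$ be spanned by the $m$ coordinates of block $j$. Then $z$ vanishes on $E_j\times F_j$. In the mirror, each late $i\in I'$ gives the coordinate space $E_i$ of block $i$ and a space $F_i$ spanned by $em$ forms.

The forms used for all the $E$'s are jointly independent on the coordinate space. Indeed, those for the $E_i$ lie on distinct blocks of $I'$. Those for the $E_j$ lie on blocks outside $I'$, and each such block carries at most $m$ of them, taken from rows of the generic matrices $\Phi_j$. The same holds for the $F$'s. As $U'$ and $V'$ are generic, the $E$'s and $F$'s are independent generic subspaces. Finally,
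\[
e\le\frac{w-\theta}2,\qquad1\le\frac{w-\theta}2,\qquad2(L-g)\,em\cdot m=\big((w-\theta)m\big)^2 .
\]
Lemma \ref{lem:corner} gives $z=0$. This proves \eqref{eq:goal} and Theorem \ref{thm:lower}.
\end{proof}

\section{The Upper Bound}

\begin{Thm}\label{thm:upper}
If $m\ge n\ge4$, then $\BSR(m,n)\le\sigma_n(m+1)+1$.
\end{Thm}

Write $\sigma=\sigma_n$, so that $\dim Y^2=\sigma^2+2$. Throughout this section we suppose, for a contradiction, that
\[
r=\BSR(m,n)-1>\sigma(m+1).
\]
We shall find a space of at least $r$ bilinear forms whose products are independent and are annihilated by $m^2-m$ independent functionals.

\subsection{A Boundary Point}

The starting point is the boundary method of \cite[Section 4.1]{BDZ26} and \cite[Section 2.1]{XQ26b}. Lemma \ref{lem:second} below is the argument of \cite[Lemma 2.2]{XQ26b}, in arbitrary size.

Let $\Sigma$ be the cone of SOS forms, and let $\Sigma_r\subsetneq\Sigma$ be the closed semialgebraic set of sums of $r$ squares. The set $\Sigma_r$ has interior points. To see this, take generic $Y_1,\dots,Y_m\subset Y$ of dimension $\lceil n/2\rceil$, and put $W=\sum_ax_aY_a+(x_1+\dots+x_m)Y$. Then $W\cdot XY$ contains $x_ax_bY^2$ for $a\ne b$, and hence also $x_a^2Y^2$. Since $\sigma\ge\lceil n/2\rceil+1/2$ and $m\ge n$, we have $\dim W\le r$. So the map $(u_i)\mapsto\sum_{i=1}^ru_i^2$ is a submersion somewhere.

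Stratify the interior of $\Sigma$ compatibly with $\Sigma_r$; see \cite{BCR98} for the standard semialgebraic facts used here. A general path from the interior of $\Sigma_r$ to its complement meets only strata of codimension at most one. So there is an open subset of $\Sigma$ in which $\Sigma_r=\{\varphi\ge0\}$, where $\varphi$ is smooth and semialgebraic, $d\varphi\ne0$, and $\mathcal H=\{\varphi=0\}$ is nonempty. For $Q\in\mathcal H$ put
\[
\Lambda=d\varphi_Q,\qquad K=\{f\in XY:\Lambda(f\cdot XY)=0\},\qquad X_0=\{a\in X:aY\subseteq K\}.
\]
After shrinking $\mathcal H$, the spaces $K$ and $X_0$ have constant dimension, and $Q=\sum_{i=1}^ru_i^2$ with $u_i$ depending smoothly on $Q$. Fix $Q\in\mathcal H$, and let $U$ be the span of the $u_i$. A dot denotes the derivative along $\mathcal H$ in a direction $F\in\ker\Lambda$.

From $\varphi(\sum(u_i+th_i)^2)\ge0$ we get $U\subseteq K$. Together with $F=2\sum u_i\dot u_i$ this gives
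\begin{equation}\label{eq:hyper}
U\cdot XY=\ker\Lambda .
\end{equation}
Since $\Lambda(Q)=0$ and $Q$ is interior to $\Sigma$, the form $f\mapsto\Lambda(f^2)$ has negative index $\mu\ge1$. The sos rank of $Q$ is exactly $r$. Otherwise $Q+tf^2\in\Sigma_r$ for all $f$ and all $t>0$, and then $\mu=0$. By Lemma \ref{lem:pataki}, the products $u_iu_j$ are independent.

On $(XY/K)^r$, the form $\langle h,h'\rangle=\sum\Lambda(h_ih_i')$ is nondegenerate with negative index $\mu r$. Let $\mathcal D$ be the subspace of all classes $(\dot u_i)$, for $F\in\ker\Lambda$.

\begin{Lem}\label{lem:second}
The form is positive definite on $\mathcal D^\perp$, and has negative index $\mu r$ on $\mathcal D$. The class of every $h$ with $\sum u_ih_i=0$ lies in $\mathcal D^\perp$.
\end{Lem}

\begin{proof}
Differentiating $\Lambda(u_if)=0$ gives $\langle\dot u,h\rangle=-d^2\varphi(F,\sum u_ih_i)$. This proves the last claim.

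Let $h\in\mathcal D^\perp$ and take $F=2\sum u_ih_i$. By the symmetry of $d^2\varphi$, we have $d^2\varphi(F,\ker\Lambda)=0$. So for this $F$ the class of $\dot u$ is zero. In particular, a class in $\mathcal D\cap\mathcal D^\perp$ is zero, as one sees by representing it by a derivative of $u$.

For general $h\in\mathcal D^\perp$, the representative $h'=h-\dot u$ satisfies $\sum u_ih_i'=0$. Then $Q+t^2\sum h_i'^2=\sum(u_i+th_i')^2\in\Sigma_r$, so $\langle h,h\rangle\ge0$. The form on $\mathcal D^\perp$ is thus nonnegative and nondegenerate, and the whole negative index falls on $\mathcal D$.
\end{proof}

\subsection{Linear Syzygies}

\begin{Lem}\label{lem:q}
There is a nonzero PSD quadratic form $q\in Y^2$ such that $\Lambda(a^2q)>0$ for all $a\in X\setminus X_0$.
\end{Lem}

\begin{proof}
Let $\mathcal S=\{(\ell_i)\in Y^r:\sum u_i\ell_i=0\}$, and let $Y'$ be the span of the entries of its elements. We have $\dim\mathcal S\ge rn-(\sigma^2+2)m$. We first show that $Y'$ has codimension at most one in $Y$.

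If not, we may assume $Y'\subseteq Y_0=\operatorname{span}(y_1,\dots,y_{n-2})$. Every element of $\mathcal S$ is then a relation $\sum_{j\le n-2}v_jy_j=0$ with $v_j\in U$. Comparing the coefficients of $y_{n-1}$ and $y_n$ shows that the $v_j$ lie in $U_0=U\cap XY_0$. With $r_0=\dim U_0\ge r-2m$, we get $\dim\mathcal S=(n-2)r_0-\dim U_0Y_0$.

Order the quadratic monomials $\beta$ in $\mathbf y$. Let $X_\beta\subseteq X$ be the space of coefficients of $\beta$ in the elements of $U_0Y_0$ that have no larger monomial. Then $\sum\dim X_\beta=\dim U_0Y_0$. All $\mathbf x$-derivatives of an element of $U_0^2$ lie in $U_0Y_0$. So if its largest monomial is $\beta$, the coefficient lies in $X_\beta^2$. Hence
\[
\binom{r_0+1}2=\dim U_0^2\le\sum_\beta\dim X_\beta^2\le\frac{m+1}2\dim U_0Y_0 .
\]
With $\rho=r_0/(m+1)>\sigma-2$, we obtain
\[
n\sigma-\sigma^2-2<\frac{\dim\mathcal S}{m+1}\le\rho(n-2-\rho).
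\]
For $n=4$ the left side exceeds $1$ and the right side is at most $1$. For $n\ge5$ we have $\sigma-2\ge(n-2)/2$, so the right side is at most $(\sigma-2)(n-\sigma)$. This gives $\sigma>n-1$, which is false. So $Y'$ has codimension at most one.

Let $q$ be the sum of $\sum_i\ell_i^2$ over a basis of $\mathcal S$. Lemma \ref{lem:second}, applied to $h_i=a\ell_i$, gives $\Lambda(a^2q)\ge0$, with equality only if $aY'\subseteq K$. In that case the functional $\Lambda(a\,\cdot\,)$ on $XY^2$ vanishes on $XY'Y$. It is therefore the evaluation at a real point $(\xi,\eta)$ with $\eta\ne0$. It vanishes on $UY$, so $Q(\xi,\eta)=0$. As $Q$ is interior to $\Sigma$, this forces $\xi=0$, which means $a\in X_0$.
\end{proof}

\subsection{A Second Functional}

The functional $\Lambda$ does not involve the variables in $X_0$. We now subtract from $Q$ a form in these variables, without lowering its length, until a second functional appears. Let $\Sigma(K)$ be the closed cone of sums of squares of elements of $K$.

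\begin{Lem}\label{lem:two}
There are a subspace $U'\subseteq K$ and a functional $\Lambda'$ on $(XY)^2$ with the following properties.
\begin{itemize}
\item[(i)] $\dim U'\ge r$, and the products of a basis of $U'$ are independent.
\item[(ii)] $\Lambda'\ge0$ on $\Sigma(K)$, and $\Lambda'(U'K)=0$.
\item[(iii)] $\Lambda'(a^2q)>0$ for all nonzero $a\in X_0$.
\end{itemize}
\end{Lem}

\begin{proof}
If $X_0=0$, take $U'=U$ and $\Lambda'=0$. Assume $X_0\ne0$.

Take a curve in $\mathcal H$ through $Q$ with velocity $F$, and extend $f\in K$ smoothly to $f_t\in K_t$. Then $\Lambda(\dot fh)=-\dot\Lambda(fh)$ for all $h\in XY$. So the class of $\dot f$ modulo $K$ is well defined and linear in $F$. Differentiating $\Lambda_t(f_t^2)=0$ twice gives $\ddot\Lambda(f^2)=2\Lambda(\dot f^2)$. For $P=f_1^2+\dots+f_s^2$ with $f_i\in K$, it follows that
\[
\mathcal E_P(F)=\sum_{i=1}^s\Lambda(\dot f_i^2)=\tfrac12\ddot\Lambda(P)
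\]
is a quadratic form in $F$ that depends only on $P$, and is linear in $P$. Its negative index is at most $\mu s$. By Lemma \ref{lem:second}, $\mathcal E_Q$ has negative index $\mu r$.

An element $a\in X_0$ extends smoothly inside the spaces $X_0$ along the curve. So $\mathcal E_{a^2q}(F)=\Lambda(\dot a^2q)\ge0$ by Lemma \ref{lem:q}. Hence $\mathcal E_{Tq}$ is PSD for every PSD quadratic form $T\in X_0^2$.

Choose $Q_1$ in the interior of $\Sigma(K)$ relative to $K^2$, so close to $Q$ that $\mathcal E_{Q_1}$ has negative index at least $\mu r$. Maximize $\log\det T$ over the positive definite $T\in X_0^2$ with $Q_1-Tq\in\Sigma(K)$. This concave problem is strictly feasible and its feasible set is bounded. So it has a maximizer $T$ and a Lagrange multiplier $\Lambda'$ on $K^2$, which we extend to $(XY)^2$. Put $Q'=Q_1-Tq$. The optimality conditions say that $\Lambda'\ge0$ on $\Sigma(K)$, that $\Lambda'(Q')=0$, and that the form $\Lambda'(a^2q)$ on $X_0$ has matrix $T^{-1}$.

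Since $\mathcal E_{Q'}\le\mathcal E_{Q_1}$, the form $\mathcal E_{Q'}$ has negative index at least $\mu r$. So $Q'$ needs at least $r$ squares from $K$. Let $U'$ be spanned by a shortest representation. Lemma \ref{lem:pataki} gives (i), and $\Lambda'(Q')=0$ gives $\Lambda'(U'K)=0$.
\end{proof}

\subsection{Counting Functionals}

Let $X_1=\{a\in X:\Lambda'(aX_0q)=0\}$, so that $X=X_1\oplus X_0$. For $a=a_1+a_0$ define the functional $\vartheta_a=\Lambda(a_1\,\cdot\,)+\Lambda'(a_0\,\cdot\,)$ on $XY^2$. It vanishes on $U'Y$, because $U'\subseteq K$ and $a_0Y\subseteq K$. Functionals of this kind are used in \cite[Lemma 4.2]{XQ26a} to count relations along one row.

By Lemmas \ref{lem:q} and \ref{lem:two}, $\vartheta_a(a'q)$ is an inner product on $X$. Identify $X$ with $\R^m$ by orthonormal bases of $X_1$ and $X_0$. For $\beta\in Y^2$ write $\vartheta_a(a'\beta)=a'^\top L(\beta)a$. Then
\[
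L(\beta)=\begin{pmatrix}A(\beta)&*\\0&B(\beta)\end{pmatrix},\qquad L(q)=I,
\]
where $A(\beta)$ and $B(\beta)$ are symmetric, and the block matrix $(B(y_iy_j))_{i,j}$ is PSD. Moreover
\begin{equation}\label{eq:L}
\sum_ja_j^\top L(y_j\ell)=0\qquad\text{for all }\ \sum_ja_jy_j\in U',\ \ell\in Y.
\end{equation}
Regard $\R^m$ as a module under the matrices $L(\beta)$. Its \emph{socle} is the sum of its simple submodules.

\begin{Lem}\label{lem:socle}
We can modify $L$ and $U'$ so that the socle is a sum of pairwise nonisomorphic simple modules, while keeping $L(q)=I$, \eqref{eq:L} and Lemma \ref{lem:two}(i).
\end{Lem}

\begin{proof}
The submodule $X_1$ is simple. Otherwise a nontrivial orthogonal projector $\Pi$ commutes with all $A(\beta)$. Then $aa'\beta\mapsto a_1^\top A(\beta)\Pi a'_1$ vanishes on $U\cdot XY$ and is not a multiple of $\Lambda$, contrary to \eqref{eq:hyper}.

The quotient by $X_1$ is semisimple, because the $B(\beta)$ are symmetric. So a complement of $X_1$ in the socle is a direct summand of the whole module. After a linear change of the variables $\mathbf x$, we therefore have $L=L_0\oplus B_1\oplus\dots\oplus B_t$. Here $L_0$ has simple socle, and each $B_s$ is the restriction of $B$ to a minimal invariant subspace, written in an orthonormal basis.

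For $g\in GL(Y)$ near the identity, put $C=B_s(gq)^{-1/2}$ and replace $B_s(\beta)$ by $CB_s(g\beta)C$. This module is still simple. Condition \eqref{eq:L} is preserved if we apply $(C\otimes g)^{-1}$ to the corresponding component of the elements of $U'$. Lemma \ref{lem:two}(i) is an open condition, so it is preserved too.

The polynomial $\beta\mapsto\det B_s(g\beta)/\det B_s(gq)$ is an invariant of the new module. We claim that it is not constant in $g$ on any neighborhood of the identity. It then takes infinitely many values there, and treating $s=1,\dots,t$ in turn proves the lemma.

If it were constant, the complex zero set of $\det B_s$ would be invariant under $GL_n(\C)$. Nondegenerate quadratic forms make up one dense orbit, so $\det B_s(\beta)$ would be a constant times $(\det\beta)^d$, with $d\ge1$. Then $q$ is nondegenerate, and we may take $q=\sum y_j^2$. Now $\det(\lambda I-B_s(\beta))=\det(\lambda I-\beta)^d$. So $B_s(\ell^2)$ is an orthogonal projector of rank $d$ for every unit vector $\ell\in Y$. The projectors $P_j=B_s(y_j^2)$ sum to $I$, so they are mutually orthogonal. Positivity of the block matrix gives $B_s(y_1y_2)=P_1B_s(y_1y_2)P_2$. This matrix is symmetric, so it is zero. Thus $B_s((y_1+y_2)^2)=P_1+P_2$ has rank $2d$, a contradiction.
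\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $L$ and $U'$ from Lemma \ref{lem:socle}. For $S\in\R^{m\times m}$ define a functional on $(XY)^2$ by
\[
\lambda_S(aa'\beta)=a^\top\big(L(\beta)S+S^\top L(\beta)^\top\big)a' .
\]
By \eqref{eq:L}, it vanishes on $U'^2$.

Suppose that $\lambda_S=0$. Taking $\beta=q$ shows that $S$ is skew-symmetric, and then $L(\beta)S=SL(\beta)^\top$ for all $\beta$. So $S$ is a homomorphism from the module given by $L^\top$ to the module given by $L$. A simple module $W$ occurs at most once in the socle of the latter. Hence its homomorphisms into the latter form a space of dimension at most $\dim\operatorname{End}(W)\le\dim W$. Summing over a composition series for $L^\top$ shows that the kernel of $S\mapsto\lambda_S$ has dimension at most $m$. Therefore
\[
\binom{r+1}2\le\dim U'^2\le(\sigma^2+2)\binom{m+1}2-(m^2-m).
\]
This gives $r(r+1)\le\sigma^2m(m+1)+4m<\sigma^2(m+1)^2$, which contradicts $r>\sigma(m+1)$.
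\end{proof}

\section{The Growth Rate of $\BSR(m,n)$}

We can now state the main theorem.

\begin{Thm}\label{thm:main}
For every $n\ge100$,
\[
\lim_{m\to\infty}\frac{\BSR(m,n)}m=\sqrt{\frac{n(n+1)}2-2}.
\]
The limit is the same if the maximum is taken only over forms with a unique PSD Gram matrix.
\end{Thm}

\begin{proof}
Combine Theorems \ref{thm:lower} and \ref{thm:upper}. The forms in the lower bound come from Lemma \ref{lem:unique}, and uniqueness is not affected by adding unused variables.
\end{proof}

\noindent\textbf{Open question.} Does Theorem \ref{thm:main} hold for $5\le n<100$? We used $n\ge100$ only through \eqref{eq:num}, and we have not optimized this threshold.

\medskip
\noindent\textbf{Examples and remarks.}
\begin{itemize}
\item For $n=100$ the limit is $\sqrt{5048}\approx71.049$. The Zarankiewicz bound has slope $1$, and its second order versions have slope at most $50.5$. Prescribed real zeros cannot give more than $70.65$. The two bounds in \eqref{eq:old} are about $29.644$ and $71.063$.

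\item Since $\sqrt{5048}$ is irrational, $\BSR(m,100)$ is not eventually linear in $m$ on any residue class. This is in contrast with the formulas for $n=2$ and $n=3$.

\item We have $\sigma_2=1$ and $\sigma_3=2$, so the formula of Theorem \ref{thm:main} also holds for $n=2,3$. It fails for $n=4$, where the limit is $8/3<\sqrt8$ \cite{XQ26a}.

\item For $n=5$, the first open case, Theorem \ref{thm:upper} lowers the upper bound on the slope from $\sqrt{15}$ to $\sqrt{13}$.
\end{itemize}

\end{document}
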